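\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\begin{document}

\begin{center}
{\bf A SHORT PROOF OF THE TWO-SIDED}\\
\vspace{3mm}
{\bf EXPONENTIAL INEQUALITY FOR TAILS}\\
\vspace{3mm}
{\bf OF POLYNOMIAL MARTINGALES.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{3mm}

{\footnotesize We give a short self-contained proof of Ostrovsky's two-sided
estimate for the worst-case tail of a polynomial martingale. The coefficients
have sum of squares one, the unconditional tails of the differences are bounded
by functions of the form $\exp(-(x/K)^q)$, and the estimate holds above an
explicit threshold. The upper bound rests on one pointwise identity and
H\"older's inequality. The lower bound comes from a single outcome of a finite
coin-tossing experiment.\footnote{Mathematics Subject Classification: 60G42,
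60E15, 60F10.}\par}

\vspace{5mm}

{\bf 1. Introduction. Notation. Statement of the problem.} \
Fix an integer $d\ge1$ and a probability space $(\Omega,F,\Prob)$ with a
filtration $F(0)\subset F(1)\subset\cdots$. For each $m=1,\ldots,d$ let
$\xi(i,m)$, $i\ge1$, be martingale differences: $\xi(i,m)$ is integrable and
$F(i)$-measurable, and $\E(\xi(i,m)\mid F(i-1))=0$. The $d$ sequences may depend
on one another in any way.

For $k\le d$ write $I(k,n)$ for the set of tuples $I=(i_1,\ldots,i_k)$ with
$1\le i_1<\cdots<i_k\le n$, and put $\xi(I)=\prod_{m=1}^k\xi(i_m,m)$. We study
the polynomial martingale
$$
Q_d=Q(d,n)=\sum_{I\in I(d,n)}b(I)\,\xi(I),\qquad \sum_{I\in I(d,n)}b^2(I)=1,
\eqno(1.1)
$$
with non-random real coefficients. The value $n=\infty$ is allowed. Then $Q_d$
is the almost sure limit of the partial sums, which exists under the hypotheses
of each result below. For a random variable $\eta$ put
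$$
|\eta|_p=(\E|\eta|^p)^{1/p},\qquad
T(\eta,x)=\max\bigl(\Prob(\eta>x),\,\Prob(\eta<-x)\bigr).
$$

{\bf The problem is to find how large $T(Q_d,x)$ can be when only the
unconditional tails of the differences are controlled.} Given
$K(m)\in(0,\infty)$ and $q(m)\in(0,\infty]$, assume that
$$
T(\xi(i,m),x)\le\exp\left(-(x/K(m))^{q(m)}\right)
\quad\text{for all } i,\ m \text{ and } x>0. \eqno(1.2)
$$
For $q(m)=\infty$ this means $|\xi(i,m)|\le K(m)$ almost surely, and
$1/q(m)=0$. Set
$$
K=\prod_{m=1}^dK(m),\qquad \frac1M=\frac d2+\sum_{m=1}^d\frac1{q(m)}.
$$
Let $S(\vec q,x)$ be the supremum of $T(Q_d,x)$ over all $n$, all coefficients
as in (1.1), and all families of martingale differences, on any probability
space, that satisfy (1.2).

\medskip
{\bf Theorem 1} (Ostrovsky [1, Theorem 1]). {\it There are positive constants
$C_1,C_2$ and $x_0/K$, depending only on $d$ and $\vec q$, such that for all
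$x\ge x_0$}
$$
\exp\left(-[x/(C_1K)]^M\right)\le S(\vec q,x)\le\exp\left(-[x/(C_2K)]^M\right).
\eqno(1.3)
$$
{\it One may take}
$$
C_1=4^{-1/M}d^{-d/2},\qquad
C_2=e\,5^d\prod_{m:\,q(m)<\infty}\bigl(d/q(m)\bigr)^{1/q(m)},
$$
$$
x_0=K\max\left(2^{1/M}C_2,\ d^{\,1/M-d/2}\right).
$$

We have corrected two misprints in [1, (1.5)]: the order of the constants and
the position of $M$ on the right. The norm form [1, (1.6)] of the theorem is
Corollary 1 below. Remark 2 shows that any positive threshold can replace $x_0$,
at the cost of changing the constants.

We turn to earlier work. The case $d=1$ with equal coefficients is treated by
Lesigne and Voln\'y [2] and by Fan, Grama and Liu [3]. For general $d$, the upper
bound is obtained in [1] by truncating and recentering the differences, applying
the Azuma--Hoeffding inequality, and iterating two nonlinear operations on tail
functions. The lower bound there, written out for $d=2$, uses the limit theorem
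of Rubin and Vitale [4] and a lower tail estimate for multiple Wiener integrals.
Giraudo [5] proves related bounds for orthomartingales, also by induction on
tail inequalities.

Moments of $Q_d$ were estimated in [1, Theorem 6] with a constant of order
$p^d$, through Burkholder's inequality. Ostrovsky and Sirota [6] reduced this to
$(p/\log p)^d$, through a Burkholder--Rosenthal inequality. Neither estimate
yields the exponent $M$, which requires the order $p^{d/2}$.

We reach this order through Lemma 1. As an inequality, that lemma is known, even
with $p-1$ in place of $2(p-1)$; see Rio [7]. The short known arguments go
through the 2-smoothness of $L_p$. One either differentiates the squared norm
twice, as in Pinelis [8, Propositions 2.1 and 2.5], or starts from the two-point
inequality and symmetrizes, as in [9, Proposition 4.3]. We need neither step, and
obtain the lemma by taking expectations in the identity (2.2).

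Several devices are borrowed. Pairing with the duality map $u|u|^{p-2}$ is
standard in Banach space theory. Splitting off the last variable is the familiar
proof of Bonami's lemma [10, Chapter 9], and our H\"older exponents are those of
[1, Theorem 6]. Examples made of signs with a common random amplitude appear in
[1] and [3]. Our change is to tie the number of signs to the level $x$ and to
make the amplitude two-valued, so that no limit theorem or deviation estimate is
needed.

{\it The complete proof of Theorem 1 is Section 2. It uses the inequalities of
H\"older, Minkowski and Markov. Martingale convergence and Fatou's lemma enter
only in passing to $n=\infty$.}

\vspace{5mm}

{\bf 2. Main result: exponential estimates.} \
We begin with the effect of adding one martingale difference.

\medskip
{\bf Lemma 1.} {\it Let $p\ge2$ and $X,Y\in L_p$, with $\E(Y\mid X)=0$. Then}
$$
|X+Y|_p^2\le|X|_p^2+2(p-1)|Y|_p^2. \eqno(2.1)
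$$

{\bf Proof.} Put $Z=X+Y$ and $\varphi(u)=u|u|^{p-2}$. We may assume that
$|Z|_p>|X|_p$ and, by scaling, that $|Z|_p=1$. By convexity $|X+tY|_p\le1$ for
$0\le t\le1$. Since $|Z|^p=\varphi(Z)X+\varphi(Z)Y$ and
$\varphi'(u)=(p-1)|u|^{p-2}$,
$$
|Z|^p=\varphi(Z)X+\varphi(X)Y+(p-1)\,Y^2\int_0^1|X+tY|^{p-2}\,dt. \eqno(2.2)
$$
Take expectations. The middle term has mean zero, and H\"older's inequality
applied to the other two gives
$$
1\le|X|_p+(p-1)|Y|_p^2.
$$
As $|X|_p\le(1+|X|_p^2)/2$, this implies (2.1). \hfill$\Box$

\medskip
Write $\mu_m(r)=\sup_i|\xi(i,m)|_r$.

\medskip
{\bf Theorem 2.} {\it Let $p\ge2$ and $\mu_m(dp)<\infty$ for $m=1,\ldots,d$.
Then for all $n\le\infty$ and all coefficients as in (1.1)}
$$
|Q_d|_p\le(2ep)^{d/2}\prod_{m=1}^d\mu_m(dp). \eqno(2.3)
$$

{\bf Proof.} Put $r=dp$. By homogeneity we may assume that $\mu_m(r)\le1$ for
every $m$. We show by induction on the finite number $n$ that, for all
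$0\le k\le d$ and all real coefficients $a(I)$,
$$
\Bigl|\sum_{I\in I(k,n)}a(I)\xi(I)\Bigr|_{r/k}^2
\le\frac{(2r)^k}{k!}\sum_{I\in I(k,n)}a^2(I). \eqno(2.4)
$$
For $k=0$ the sum is a single constant, $r/0=\infty$, and (2.4) is an equality.
For $k\ge1$ and $n=0$ the sum is empty. For $k,n\ge1$ it equals $X+\xi(n,k)R$,
where
$$
X=\sum_{I\in I(k,n-1)}a(I)\xi(I),\qquad R=\sum_{J\in I(k-1,n-1)}a(J,n)\xi(J).
$$
By H\"older's inequality, $|\xi(n,k)R|_{r/k}\le|R|_{r/(k-1)}$. Both $X$ and $R$
are $F(n-1)$-measurable, so Lemma 1 applies to $Y=\xi(n,k)R$ with the exponent
$r/k\ge2$:
$$
|X+\xi(n,k)R|_{r/k}^2\le|X|_{r/k}^2+\frac{2r}{k}\,|R|_{r/(k-1)}^2.
$$
The induction hypothesis for $X$ and for $R$ now gives (2.4).

Taking $k=d$ and using $d^d/d!\le e^d$, we get (2.3) for finite $n$. For
$n=\infty$ the partial sums form a martingale bounded in $L_p$. It converges
almost surely, and Fatou's lemma preserves the bound. \hfill$\Box$

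\medskip
{\it Upper bound in Theorem 1.} Suppose that $q=q(m)<\infty$ and put
$U=(|\xi(i,m)|/K(m))^q$. By (1.2), $\Prob(U>u)\le2e^{-u}$, so $\E e^{U/2}\le3$.
The inequality $v\le e^{v/2}$, with $v=U/s$, gives $U^s\le s^se^{U/2}$ for
$s>0$. Choosing $s=r/q$ we find
$$
\mu_m(r)\le2K(m)\,(r/q)^{1/q},\qquad r\ge2.
$$
If $q(m)=\infty$, then $\mu_m(r)\le K(m)$. Since $2\sqrt{2e}<5$, Theorem 2 yields
$$
|Q_d|_p\le e^{-1}C_2K\,p^{1/M},\qquad p\ge2. \eqno(2.5)
$$
For $x\ge x_0$ take $p=[x/(C_2K)]^M\ge2$. Then $|Q_d|_p\le x/e$, and Markov's
inequality gives $\Prob(|Q_d|>x)\le e^{-p}$. \hfill$\Box$

\medskip
{\it Lower bound in Theorem 1.} Given $x\ge x_0$, put $u=(d^{d/2}x/K)^M$ and
$n=\lfloor u\rfloor+1$. Then $d\le u<n\le2u$. Take independent fair signs
$\varepsilon_1,\ldots,\varepsilon_n$ and an event $A$, independent of them, with
$\Prob(A)=e^{-n}$. Define
$$
\xi(i,m)=K(m)\,n^{1/q(m)}\,{\bf 1}_A\,\varepsilon_i,\qquad
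b(I)=\binom nd^{-1/2}.
$$
The $\xi(i,m)$ are martingale differences for
$F(i)=\sigma(A,\varepsilon_1,\ldots,\varepsilon_i)$, $i\ge1$, with $F(0)$
trivial. They satisfy (1.2), because $|\xi(i,m)|$ equals $K(m)n^{1/q(m)}$ with
probability $e^{-n}$ and is zero otherwise.

If $A$ occurs and all the signs equal $+1$, then, since $\binom nd\ge(n/d)^d$,
$$
Q_d=K\binom nd^{1/2}n^{\sum_m1/q(m)}\ge Kd^{-d/2}n^{1/M}>x.
$$
This outcome has probability
$$
(2e)^{-n}\ge e^{-4u}=\exp\left(-[x/(C_1K)]^M\right).
$$
Theorem 1 is proved. \hfill$\Box$

\vspace{5mm}

{\bf 3. Moment estimates. Remarks.} \
As in [1], put $\|\eta\|_q=\sup_{p\ge1}p^{-1/q}|\eta|_p$.

\medskip
{\bf Corollary 1.} {\it If $\sup_i\|\xi(i,m)\|_{q(m)}<\infty$ for every $m$,
then the polynomial (1.1) satisfies}
$$
\|Q_d\|_M\le(2e)^{d/2}(2d)^{1/M}\prod_{m=1}^d\sup_i\|\xi(i,m)\|_{q(m)}.
$$

{\bf Proof.} For $p\ge1$ use $|Q_d|_p\le|Q_d|_{2p}$, Theorem 2 with the exponent
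$2p$, and the bound
$\mu_m(2dp)\le(2dp)^{1/q(m)}\sup_i\|\xi(i,m)\|_{q(m)}$. \hfill$\Box$

\medskip
Let $\kappa(d,p)$ be the least constant that can replace $(2ep)^{d/2}$ in (2.3).

\medskip
{\bf Corollary 2.} {\it For all $d\ge1$ and $p\ge2$}
$$
(p/9)^{d/2}\le\kappa(d,p)\le(2ep)^{d/2}.
$$

{\bf Proof.} The right inequality is Theorem 2. For the left one take
$\xi(i,m)=\varepsilon_i$, $n=\lceil dp\rceil$ and equal coefficients. The outcome
in which all signs are $+1$ gives
$$
|Q_d|_p\ge2^{-n/p}\binom nd^{1/2}\ge2^{-d-1/2}p^{d/2}\ge3^{-d}p^{d/2}.
\eqno\Box
$$

Thus the order of the lower estimate in [1, Corollary 3] is the true one. The
estimate $\kappa(1,p)\ge0.87p/\log p$ stated in [1, Corollary 2] cannot hold for
large $p$, as also follows from [7].

\medskip
{\bf Remark 1.} For even $p$ the last term of (2.2) is
$Y^2\sum_{j=0}^{p-2}Z^jX^{p-2-j}$. In that case Lemma 1 is just the
factorization of $Z^{p-1}-X^{p-1}$ followed by H\"older's inequality.

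\medskip
{\bf Remark 2.} Let $\delta>0$ and $\delta K\le x\le x_0$. The variable $Q_d$ is
centered, and by (2.5) its variance is at most $(\sigma K)^2$, where
$\sigma=2^{1/M}C_2/e$. Monotonicity in $x$ and Cantelli's inequality give
$$
0<\exp\left(-[x_0/(C_1K)]^M\right)\le S(\vec q,x)
\le\frac{\sigma^2}{\sigma^2+\delta^2}<1.
$$
Hence (1.3) holds for all $x\ge\delta K$, with a smaller $C_1$ and a larger $C_2$
that depend also on $\delta$.

\vspace{6mm}
\begin{center}
REFERENCES
\end{center}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{2mm}

{\sc [1] OSTROVSKY E.I.} (2004) Bide-side exponential and moment inequalities
for tails of distributions of polynomial martingales. arXiv:math/0406532.

{\sc [2] LESIGNE E., VOLN\'Y D.} (2001) Large deviations for martingales.
Stochastic Process. Appl., {\bf 96}, 143--159.

{\sc [3] FAN X., GRAMA I., LIU Q.} (2011) Large deviation exponential
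inequalities for supermartingales. arXiv:1111.1407.

{\sc [4] RUBIN H., VITALE R.A.} (1980) Asymptotic distribution of symmetric
statistics. Ann. Statist., {\bf 8}, 165--170.

{\sc [5] GIRAUDO D.} (2021) An exponential inequality for orthomartingale
differences random fields and some applications. arXiv:2106.13128.

{\sc [6] OSTROVSKY E., SIROTA L.} (2014) Sharp moment estimates for polynomial
martingales. arXiv:1410.0739.

{\sc [7] RIO E.} (2009) Moment inequalities for sums of dependent random
variables under projective conditions. J. Theoret. Probab., {\bf 22}, 146--163.

{\sc [8] PINELIS I.} (1994) Optimum bounds for the distributions of martingales
in Banach spaces. Ann. Probab., {\bf 22}, 1679--1706.

{\sc [9] HUANG D., NILES-WEED J., TROPP J.A., WARD R.} (2020) Matrix
concentration for products. arXiv:2003.05437.

{\sc [10] O'DONNELL R.} (2014) Analysis of Boolean Functions. Cambridge
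University Press, Cambridge.

\endgroup
\end{document}
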